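# An Elementary Proof of the $K\to\infty$ Convergence Theorem for Rate Control with Pairwise Inter-session Network Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*—Khreishah, Wang, and Shroff designed a distributed rate control algorithm for unicast sessions that may be coded in pairs. It makes $K$ price updates per proximal step. For continuous, concave, nondecreasing utilities and a feasible problem of finite value, they showed that under an explicit step-size condition the rates converge to an optimum when first $K$ and then the number of proximal steps tend to infinity. We give a short, self-contained proof for their entire step-size range. It needs no optimal Lagrange multiplier, duality theorem, subgradient, or quoted convergence theorem. The main observation is that a persistent duality gap would lower the squared norm of the prices by a fixed amount at every step, which is impossible. The same inequalities justify the iterated limit when rates and prices are carried over between finite inner loops. Convergence for a fixed finite $K$ is not claimed.**

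***Index Terms*—Inter-session network coding, rate control, proximal method, Uzawa's method, Lyapunov drift.**

## I. Introduction and Related Work

Utility maximization is a standard way to share a network fairly: links set prices according to their load, and sources choose rates according to the prices [2], [3]. When a session has several routes, its utility is not strictly concave in the individual route rates, and these rates may oscillate. Lin and Shroff [4] addressed this by placing the price updates inside a proximal iteration. Khreishah, Wang, and Shroff [1] extended the approach to pairwise inter-session network coding, where two sessions must also agree on the rate of the traffic that they code together. Their main result [1, Theorem 2] is the convergence of the resulting algorithm as the length $K$ of the inner loop tends to infinity.

The inner loop is an instance of Uzawa's method, and the proof in [1] follows the classical analysis of that method [5, Ch. 9]. Strong duality supplies a stationary price vector. Monotonicity of subgradients and nonexpansiveness of the projection then show that the distance to this vector decreases. For the outer loop, the convergence theorem for the proximal point method [6], [7] is quoted.

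Other analyses of dual methods are closer to ours. Monotonicity of the dual value is used in [3] for flow control, and in [8] to prove primal convergence of dual coordinate methods under weak conditions. Yu and Neely [9] study the dual gradient method through the drift of the squared price norm. Their drift analysis concerns running averages, and it uses an optimal multiplier to bound the constraint violation. Lu, Su, and Tan [10, Theorem 3.5] prove primal convergence of Uzawa's method without an optimal multiplier, for finite-valued strongly convex costs and general convex constraint sets. They first prove by biconjugation that there is no duality gap. These results of [9] and [10] allow steps up to the reciprocal of the Lipschitz constant of the dual gradient, whereas the theorem of [1] allows steps almost twice as large.

This paper makes two contributions, both under the regularity assumptions of Section II-B and the step-size condition of [1].

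1) We prove [1, Theorem 2] without establishing or quoting any duality result. The only convexity tool is the quadratic decay of a strongly concave function away from its maximizer, and it serves both loops.

2) The argument of [1] treats each inner loop as having an exact proximal center and fixed starting prices. We show that the algorithm with finite $K$, in which both depend on $K$, has the same iterated limit.

The individual inequalities are known. The dual descent estimate is standard, the drift estimate and the averaging device follow [9, Lemmas 3 and 5], and the outer-loop estimate is the usual one for proximal minimization [11]. The simplification comes from using descent and drift together, so that the iteration itself rules out a duality gap.

Sections II and III recall the model and the optimization problem. Section IV states the algorithm and the theorems. Section V compares the proofs, and Section VI concludes. The complete proofs are in the appendices.

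## II. Settings and Preliminaries

### A. System Settings

We use the model of [1]. A finite network carries $N$ unicast sessions, and link $e$ has finite capacity $C_e\ge0$. Session $i$ sends uncoded traffic at rate $x_i^k$ on its $k$-th path. It also sends at rate $x_{ij}^l$ on the $l$-th pairwise inter-session coding configuration (PICC) that it shares with session $j$. The vector of all these rates is $x$, and the total rate of session $i$ is
$$R_i(x)=\sum_k x_i^k+\sum_{j\ne i}\sum_l x_{ij}^l .$$

One unit of $x_i^k$ uses $H_i^k(e)\in\{0,1\}$ units of link $e$, and one unit of $x_{ij}^l$ uses $H_{ij}^l(e)\in\{0,\frac12,1\}$ units. Every path and every PICC uses at least one link. No other property of PICCs is needed.

### B. Assumptions

As in [1], each utility $U_i$ is concave and nondecreasing. We state two regularity conditions that [1] leaves implicit.

- $U_i$ is finite on $(0,\infty)$ and $U_i(0)=\lim_{R\downarrow0}U_i(R)$. Thus $U_i$ is continuous as a map from $[0,\infty)$ to $[-\infty,\infty)$. The choice $U_i=\log$ is allowed.
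- Some feasible rate vector has finite total utility. This holds whenever the capacities are positive and every session has a path.

Neither differentiability nor strict concavity is assumed.

## III. Problem Formulation

The rate control problem is
$$\max_{x\ge0}\ V(x),\qquad V(x)=\sum_i U_i(R_i(x)),\tag{1}$$
subject to the *link constraints*
$$g_e(x):=\sum_{i,k}H_i^k(e)x_i^k+\sum_{(i,j):i\ne j}\sum_l H_{ij}^l(e)x_{ij}^l-C_e\le0\qquad\forall e\tag{2}$$
and the *coding constraints*
$$g_{ij}^l(x):=x_{ij}^l-x_{ji}^l=0\qquad\forall i<j,\ l.\tag{3}$$

The feasible set $S$ is closed and convex. It is bounded because every variable has a positive coefficient in some link constraint. Hence $V$ attains a finite maximum $V^*$ on $S$.

## IV. The Rate Control Algorithm

Fix constants $\gamma_i>0$. For a *center* $y$ of the same dimension as $x$, put
$$F_y(x)=V(x)-\sum_i\frac{\gamma_i}{2}\Big(\sum_k(x_i^k-y_i^k)^2+\sum_{j\ne i}\sum_l(x_{ij}^l-y_{ij}^l)^2\Big).\tag{4}$$
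Let $T(y)$ be the maximizer of $F_y$ on $S$. For prices $p=(\lambda,\mu)$ with $\lambda\ge0$, put
$$L_y(x,p)=F_y(x)-\sum_e\lambda_eg_e(x)-\sum_{i<j}\sum_l\mu_{ij}^lg_{ij}^l(x).\tag{5}$$
The maximizers used in this section exist and are unique, as shown in Appendices A and B.

*Algorithm $\mathcal A$* [1]: Choose positive step sizes $\alpha_e$ and $\alpha_{ij}^l$.

- Initialization phase: Take any $x(0)$ and $y(0)$, and set $p(0)=0$.
- Iteration phase: In round $\tau=0,1,\dots$, start from $x=x(\tau)$ and $p=p(\tau)$. Repeat the following updates $K$ times, in the order shown:
$$\lambda_e\leftarrow\max\{0,\ \lambda_e+\alpha_eg_e(x)\},\tag{6}$$
$$\mu_{ij}^l\leftarrow\mu_{ij}^l+\alpha_{ij}^lg_{ij}^l(x),\tag{7}$$
$$x\leftarrow\arg\max_{x'\ge0}L_{y(\tau)}(x',p).\tag{8}$$
Then set $y(\tau+1)=x(\tau+1)=x$ and $p(\tau+1)=p$.

Define
$$\mathcal L=\sum_e\Big(\sum_{i,k}H_i^k(e)+\sum_{(i,j):i\ne j}\sum_l\big(H_{ij}^l(e)\big)^2\Big).$$
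The step-size condition of [1] is
$$\theta:=\frac{\mathcal L\max_e\alpha_e+2\max_{i,j,l}\alpha_{ij}^l}{2\min_i\gamma_i}<1,\tag{9}$$
where a maximum over an empty set is zero. As specified in [1, Appendix D], $K$ is sent to infinity before the number of rounds.

**Theorem 1** ([1, Theorem 2]): *Suppose that the assumptions of Section II-B and condition (9) hold. Then Algorithm $\mathcal A$ converges as $K\to\infty$, in the following sense.*

*(i) For any center $y$, any starting rates, and any starting prices with $\lambda\ge0$, the rates produced by repeating (6)–(8) converge to $T(y)$.*

*(ii) For any $y(0)$, the resulting outer iteration $x(\tau+1)=y(\tau+1)=T(y(\tau))$ converges to an optimal solution of (1)–(3).*

Appendices A–D contain the proof. The next statement supplements Theorem 1 by taking the limit along actual runs of the algorithm, where each round inherits an inexact center and prices that depend on $K$. It is proved in Appendix E.

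**Theorem 2:** *Under the same hypotheses, fix $x(0)$ and $y(0)$, and let $x^{(K)}(\tau)$ be the rates of Algorithm $\mathcal A$ after $\tau$ rounds of $K$ updates each. For every $\tau\ge1$,*
$$\lim_{K\to\infty}x^{(K)}(\tau)=T^\tau(y(0)).$$
*Hence $\lim_{\tau\to\infty}\lim_{K\to\infty}x^{(K)}(\tau)$ exists and solves (1)–(3).*

## V. Discussion

### A. Comparison with the classical proof

The proof of Theorem 1(i) follows the dual value $d=\max_{x\ge0}L_y(x,p)$. Each update lowers $d$ by at least a constant times the squared price change. The price changes therefore vanish, and the rates become feasible in the limit. The change in $\frac12\|p\|^2$ is at most $F_y(x)-d$ plus a vanishing error. Since $\|p\|^2$ cannot become negative, $d$ must descend to $\max_SF_y$, and this forces the rates to converge.

Table I lists what each proof uses. Once a multiplier and the subgradient calculus are granted, the classical distance estimate is also short. The saving here is that these prerequisites disappear, and no other theorem is imported in their place.

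**TABLE I.** Ingredients of the two proofs

| Task | Classical route, as in [1] | This paper |
|---|---|---|
| Stationary prices | Slater's condition and strong duality | Not needed |
| Rate update | Subgradient optimality and monotonicity | Lemma 1 |
| Price update | Projection theorem | Two cases per coordinate |
| Outer loop | Proximal point theorem, quoted | Lemma 1 again |
| Step sizes | Cauchy–Schwarz | Cauchy–Schwarz |

### B. Two examples

Both examples have one session, one link, and $\alpha_e=\gamma_1=1$, so that $\theta=\frac12$.

*Stationary prices need not exist.* Let $C_e=0$ and $U_1(R)=\sqrt R$. The maximizer in (8) is positive at every price, so the price update has no stationary point. The classical argument has no reference point in this degenerate case, while Theorem 1 still applies.

*The limit in $K$ cannot simply be dropped.* Let $C_e=1$, $U_1(R)=R$, $K=1$, and $x(0)=y(0)=1$. The pair $(x,\lambda)$ runs through the cycle
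$$(1,0),\ (2,0),\ (2,1),\ (1,2),\ (0,2),\ (0,1),\ (1,0).$$
This is the known cycling of the Arrow–Hurwicz iteration; see [12].

## VI. Conclusion

We have given an elementary proof of the $K\to\infty$ convergence theorem of [1] under its original step-size condition. Dual descent and the nonnegativity of the squared price norm take the place of the duality theory in the classical argument. The same estimates handle the rates and prices carried over between rounds.

## Appendix A: Notation for the Proofs

Multiply every rate and center coordinate of session $i$ by $\sqrt{\gamma_i}$. For each constraint with step size $\alpha$, multiply the constraint function by $\sqrt\alpha$ and divide its price by $\sqrt\alpha$. We keep the same letters in these units. The values of $V$, $F_y$, and $L_y$ are unchanged. With the Euclidean norm and inner product,
$$F_y(x)=V(x)-\tfrac12\|x-y\|^2,\qquad L_y(x,p)=F_y(x)-p\cdot g(x),\tag{10}$$
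where $g(x)=Mx-b$ is the vector of all constraint functions. The price update now adds $g(x)$ to $p$ and resets negative link coordinates to zero.

Write $a\preceq a'$ if $a\le a'$ in the link coordinates and $a=a'$ in the coding coordinates. Then $S=\{x\ge0:g(x)\preceq0\}$.

Let $u$ be a difference of rate vectors, and let $w$ be the same vector in the original units. The number $\mathcal L$ is the sum of the squared coefficients of the rates in (2), and each variable occurs in at most one constraint (3). Applying Cauchy–Schwarz to each row gives
$$\|Mu\|^2\le\Big(\mathcal L\max_e\alpha_e+2\max_{i,j,l}\alpha_{ij}^l\Big)\|w\|^2\le2\theta\|u\|^2.\tag{11}$$

Concavity and monotonicity give $U_i(R)\le U_i(2)+(U_i(2)-U_i(1))R$. So for $y$ in any bounded set there is a constant $c$ with
$$F_y(x)\le c-\tfrac14\|x\|^2\qquad\forall x\ge0.\tag{12}$$
By (12) and continuity, the maxima defining $T(y)$ and (8) are finite and attained.

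## Appendix B: Lemma 1

**Lemma 1:** *Let $\Phi(x)=\varphi(x)-\frac12\|x-y\|^2$, where $\varphi:W\to[-\infty,\infty)$ is concave on a convex set $W$. If $\Phi$ attains a finite maximum on $W$ at $z$, then*
$$\Phi(x)+\tfrac12\|x-z\|^2\le\Phi(z)\qquad\forall x\in W.$$
*In particular, the maximizer is unique.*

*Proof:* For $0<t<1$,
$$\Phi(z)\ge\Phi\big((1-t)z+tx\big)\ge(1-t)\Phi(z)+t\Phi(x)+\tfrac12t(1-t)\|x-z\|^2 .$$
Subtract $(1-t)\Phi(z)$, divide by $t$, and let $t\downarrow0$. ■

## Appendix C: Lemma 2

Fix a center $y$. Let $x_\kappa$ and $p_\kappa$ be the rates and prices after $\kappa$ passes through (6)–(8). For $\kappa\ge1$ put
$$d_\kappa=L_y(x_\kappa,p_\kappa)=\max_{x\ge0}L_y(x,p_\kappa),\qquad\delta_\kappa=p_{\kappa+1}-p_\kappa .$$

**Lemma 2:** *For every $\kappa\ge1$ and $z\in S$,*
$$F_y(z)+\tfrac12\|x_\kappa-z\|^2\le d_\kappa,\tag{13}$$
$$g(x_\kappa)\preceq\delta_\kappa,\tag{14}$$
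$$d_{\kappa+1}\le d_\kappa-(1-\theta)\|\delta_\kappa\|^2,\tag{15}$$
$$\tfrac12\|p_{\kappa+1}\|^2-\tfrac12\|p_\kappa\|^2\le F_y(x_\kappa)-d_{\kappa+1}+\theta\|\delta_\kappa\|^2.\tag{16}$$

*Proof:* Lemma 1 gives
$$L_y(x,p_\kappa)+\tfrac12\|x-x_\kappa\|^2\le d_\kappa\qquad\forall x\ge0.\tag{17}$$
Taking $x=z$ proves (13), since $p_\kappa\cdot g(z)\le0$.

Next take $x=x_{\kappa+1}$ in (17), and write $u=x_{\kappa+1}-x_\kappa$. By (11), $|\delta_\kappa\cdot Mu|\le\theta\|\delta_\kappa\|^2+\frac12\|u\|^2$. Hence
$$\begin{aligned}d_{\kappa+1}&=L_y(x_{\kappa+1},p_\kappa)-\delta_\kappa\cdot g(x_\kappa)-\delta_\kappa\cdot Mu\\&\le d_\kappa-\delta_\kappa\cdot g(x_\kappa)+\theta\|\delta_\kappa\|^2\\&=F_y(x_\kappa)-p_{\kappa+1}\cdot g(x_\kappa)+\theta\|\delta_\kappa\|^2 .\end{aligned}\tag{18}$$

Now consider one coordinate of the price update. Either $\delta_\kappa=g(x_\kappa)$ in that coordinate, or it is a link coordinate that was reset, in which case $p_{\kappa+1}=0$ and $g(x_\kappa)<\delta_\kappa\le0$ there. Checking these two cases gives (14), and also
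$$\delta_\kappa\cdot g(x_\kappa)\ge\|\delta_\kappa\|^2,\qquad p_{\kappa+1}\cdot g(x_\kappa)=p_{\kappa+1}\cdot\delta_\kappa\ge\tfrac12\|p_{\kappa+1}\|^2-\tfrac12\|p_\kappa\|^2 .$$
Substituting these into the second and third lines of (18) gives (15) and (16), respectively. ■

## Appendix D: Proof of Theorem 1

*Proof:* (i) Let $z=T(y)$. By (13) and (15), the sequence $d_\kappa$ decreases to a limit $d\ge F_y(z)$, the sequence $x_\kappa$ is bounded, and $\delta_\kappa\to0$. By (14), every cluster point of $x_\kappa$ lies in $S$. Therefore $\limsup_\kappa F_y(x_\kappa)\le F_y(z)$, and (16) yields
$$\limsup_{\kappa\to\infty}\Big(\tfrac12\|p_{\kappa+1}\|^2-\tfrac12\|p_\kappa\|^2\Big)\le F_y(z)-d .$$
If the right side were negative, $\|p_\kappa\|^2$ would tend to $-\infty$. So $d=F_y(z)$, and (13) gives $x_\kappa\to z$.

(ii) Write $y_\tau=T^\tau(y(0))$, and let $x^*$ be any optimal solution. Apply Lemma 1 to $F_{y_\tau}$ on $S$, with maximizer $y_{\tau+1}$ and $x=x^*$. Since $F_{y_\tau}\le V$, this gives
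$$0\le V^*-V(y_{\tau+1})\le\tfrac12\|y_\tau-x^*\|^2-\tfrac12\|y_{\tau+1}-x^*\|^2.\tag{19}$$
The right side telescopes, so $V(y_\tau)\to V^*$. Since $S$ is compact, $y_\tau$ has a cluster point in $S$, and this point is optimal. Take it as $x^*$. By (19), $\|y_\tau-x^*\|$ is nonincreasing. It tends to zero along a subsequence, so $y_\tau\to x^*$. ■

## Appendix E: Proof of Theorem 2

*Proof:* Keep the notation $y_\tau=T^\tau(y(0))$. All limits below are for $K\to\infty$ with $\tau$ fixed. We show by induction on $\tau$ that
$$y^{(K)}(\tau)\to y_\tau,\qquad\|p^{(K)}(\tau)\|^2=o(K).\tag{20}$$
This is clear for $\tau=0$. Assume it for $\tau$, and apply Lemma 2 to round $\tau$ with $y=y^{(K)}(\tau)$ and $z=y_{\tau+1}\in S$. The centers $y$ are bounded, so (12) holds with one constant $c$. Also, $F_y(z)$ tends to the finite number $F_{y_\tau}(z)$.

The starting rates $x_0$ equal $x(0)$ or $y$, so they are bounded. Hence $\|p_1\|^2=o(K)$. By (11) and (12),
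$$d_1\le c-\tfrac14\|x_1\|^2+\|p_1\|\big(\sqrt2\,\|x_1\|+\|b\|\big)\le c+2\|p_1\|^2+\|p_1\|\|b\|=o(K).$$
Put $m=K-1$. Then (13) and (15) give $\sum_{\kappa=1}^m\|\delta_\kappa\|^2=o(K)$.

Let $\bar x=\frac1m\sum_{\kappa=1}^mx_\kappa$, and average (16) over $\kappa=1,\dots,m$. Since $F_y$ is concave and $d_{\kappa+1}\ge d_K\ge F_y(z)+\frac12\|x_K-z\|^2$, we obtain
$$\frac{\|p_K\|^2}{2m}+\tfrac12\|x_K-z\|^2\le F_y(\bar x)-F_y(z)+o(1).\tag{21}$$
By (12) and (21), $\bar x$ is bounded and $\|p_K\|^2=O(K)$. Averaging (14) now gives
$$g(\bar x)\preceq\frac{p_K-p_1}{m}\longrightarrow0 .$$
So every cluster point of $\bar x$ lies in $S$. Since $y\to y_\tau$ and $z$ maximizes $F_{y_\tau}$ on $S$, the right side of (21) has limit superior at most zero. Thus $x_K\to z$ and $\|p_K\|^2=o(K)$, which is (20) for $\tau+1$.

Finally, $x^{(K)}(\tau)=y^{(K)}(\tau)$ for $\tau\ge1$, which proves the first assertion. The second follows from Theorem 1(ii). ■
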